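# The price of joint reliability in Linear Programming with independent bounded errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bounded linear programs whose rows share independent, symmetric, bounded errors and must all hold with probability $1-\kappa$, where $\kappa=2^{-k}<1/4$. When the rows have a common positive margin, we show that a convex counterpart loses at most the factor $k/(k-2)$ in the uncertainty level, whatever the numbers of rows, variables and errors. A randomized algorithm attains this factor, up to $1+\eta$, in time polynomial in the size of the program, $\log(1/\kappa)$ and $1/\eta$. For $\pm1$ errors, no polynomial algorithm attains $1+c/k$ with $c<2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When the law of the errors is unknown, the same holds with $c<1$. Margins that differ by a factor $D$ cost at most a further $D^{2/k}$. The proofs rest on a sharp inequality for convex sets on the discrete cube.

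## 1 Introduction

Ben-Tal and Nemirovski [1] open their study of uncertain Linear Programming with constraint #372 of the NETLIB problem PILOT4. The coefficient $-0.946049$ occurs in that constraint twice. If it is a measured constant, then both copies carry the same error, and so does any copy in another row. The user, moreover, needs all the rows to hold at once.

The counterpart in [1] protects one row with probability $1-\kappa$ by means of the safety parameter $\sqrt{2\ln(1/\kappa)}$. To protect $m$ rows, one usually divides the risk among them, which raises the parameter to $\sqrt{2\ln(m/\kappa)}$. The increase may be necessary if the rows fail independently, but it is wasted if they fail together. Which case occurs depends on the solution we are looking for. We therefore ask: *how much protection beyond what is really needed must an efficient method buy?*

**The model.** We minimize $c^Tx$ over a nonempty bounded polyhedron $X$, subject to uncertain rows

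$$a_i(x)^T\xi\le b_i(x),\qquad i=1,\dots,m. \tag{U}$$

The maps $a_i(x)\in\mathbb R^N$ and $b_i(x)\in\mathbb R$ are affine, and the *margins* $b_i$ are positive on $X$. As in [1], all we know about $\xi$ is that its coordinates are independent and symmetrically distributed in $[-1,1]$.

Fix $0<\kappa<1/4$ and put $k=\log_2(1/\kappa)$, $L=\ln(1/\kappa)$. For an uncertainty level $\rho>0$, let $X_\rho$ be the set of $x\in X$ such that

$$\Pr\{\exists i:\ \rho\,a_i(x)^T\xi>b_i(x)\}\le\kappa \tag{1}$$

for every admissible law of $\xi$. Let $X^\pm_\rho\supseteq X_\rho$ be the set obtained by imposing (1) only for $\xi=\sigma$, a uniformly random vector of signs. Both sets shrink as $\rho$ grows. We want a point of $X_1$. A method *loses the factor $\rho$* if it finds one that is as cheap as the best point of $X_\rho$.

The answer depends on how unequal the margins are. Partition the rows into $q$ groups, and let $R\ge1$ satisfy $b_i\le Rb_j$ on $X$ whenever $i,j$ belong to the same group. We call $D=qR$ the *spread*. Singleton groups give $D=m$, so we always assume $D\le m$.

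In [1], a solution is nominally feasible, and normalized violations up to a tolerance $\delta$ are accepted. Thus $D\le1+S/\delta$ if the normalized slacks are at most $S$ on $X$. Any number of uncertain equality constraints, imposed nominally and given the same tolerance, form a system with $D=1$.

Define

$$t=\min\left\{D^{2/k},\ \sqrt{\frac{L+\ln D}{L-2\sqrt L}}\right\},\qquad \theta=\frac{k}{k-2}\,t, \tag{2}$$

omitting the second entry of the minimum when $L\le4$. Our findings are as follows.

- An explicit convex set $Y$ satisfies $X^\pm_\theta\subseteq Y\subseteq X_1$ (Theorem 3.1). For $D=1$ and the risk $\kappa=10^{-6}$ used in [1], we have $\theta<1.112$ in every dimension.
- A randomized algorithm loses at most $(1+\eta)\theta$, in time polynomial in the input length and $1/\eta$. The risk enters the running time only through its encoding length (Theorem 3.2).
- For $D=1$ we have $\theta=1+2/k+O(1/k^2)$. For sign errors, the constant 2 is optimal among convex approximations and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, among all polynomial algorithms. For an unknown law, the optimal constant lies in $[1,2]$ (Theorem 3.3).
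- For $D=\kappa^{-\gamma}$ and $\kappa\to0$, we have $\theta\le\sqrt{1+\gamma}+o(1)$, and no convex approximation does better (Theorem 3.4).

These results should be distinguished from three lines of earlier work.

- *Safe approximations.* The set $Y$ is not new. It is the conditional value-at-risk (CVaR) approximation [19, 16], applied to a maximum of rows as in [5]. We add the bound on its loss, the algorithm and the lower bounds. Plain scenario methods use a number of samples proportional to $1/\kappa$ [3]. Nemirovski and Shapiro [17] avoid this by amplifying the errors, at the cost of a factor that grows as $\kappa\to0$.
- *Rare-event limits.* Blanchet, Jorritsma and Zwart [2] and Deo and Murthy [6] prove that CVaR is asymptotically exact for a fixed problem with light-tailed data. Growing dimension is listed in [2] as a question for further work. With bounded errors, a fixed problem becomes its worst-case version once $\kappa<2^{-N}$, so our bounds have to be uniform over problems.
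- *Tail inequalities.* Dilation inequalities for convex sets are classical for log-concave and Gaussian measures [15, 14]. On the discrete cube, local tail bounds are known under bounded-difference conditions [7] and for a single halfspace [12]. We need a bound for arbitrary convex sets, with the exact constant.

Section 2 proves the inequalities on the cube. Section 3 applies them to (U) and establishes the lower bounds.

## 2 Quantifying the depth of a rare violation

### 2.1 Functions with small support

Let $\sigma^j$ be $\sigma$ with its $j$-th sign reversed. For functions on $\{-1,1\}^N$, put

$$\Delta\varphi(\sigma)=\frac12\sum_j\big(\varphi(\sigma)-\varphi(\sigma^j)\big),\qquad \mathcal E(\varphi)=\mathbf E[\varphi\,\Delta\varphi].$$

Then

$$\mathbf E[\psi\,\Delta\varphi]=\frac14\sum_j\mathbf E\big(\varphi(\sigma)-\varphi(\sigma^j)\big)\big(\psi(\sigma)-\psi(\sigma^j)\big). \tag{3}$$

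We use three standard inequalities [18].

- *Poincaré:* $\mathbf E\varphi^2-(\mathbf E\varphi)^2\le\mathcal E(\varphi)$.
- *Logarithmic Sobolev:* $\mathbf E[\varphi^2\ln(\varphi^2/\mathbf E\varphi^2)]\le2\mathcal E(\varphi)$.
- *Hypercontractivity:* for $u\ge1$ and $r>1$, $\|T_{1/u}\varphi\|_{1+(r-1)u^2}\le\|\varphi\|_r$. Here $T_{1/u}\varphi(\sigma)$ is the mean of $\varphi$ over independent signs with expectations $\sigma_j/u$.

Samorodnitsky [20] proved that $\mathcal E(\varphi)\ge\frac12\log_2(1/p)\,(\mathbf E\varphi)^2/p$ for a nonnegative $\varphi$ whose support has probability $p$. The next lemma adds the nonnegative term $\mathbf E\varphi^2-(\mathbf E\varphi)^2/p$ to his bound. As in [20], we argue by rearrangement and induction on the dimension.

**Lemma 2.1** *Let $\varphi\ge0$ and $p=\Pr\{\varphi>0\}>0$. Put $\chi(p)=\frac12\log_2(1/p)-1$. Then*

$$\mathcal E(\varphi)-\mathbf E\varphi^2\ \ge\ \chi(p)\,\frac{(\mathbf E\varphi)^2}{p}. \tag{4}$$

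**Proof.** The convex function $\chi$ agrees with $-p$ at $p=1/2$ and $p=1$, so $\chi(p)\le-p$ between these points. Hence (4) follows from the Poincaré inequality when $p\ge1/2$. This covers $N\le1$.

Now let $p<1/2$, and assume the lemma in dimension $N-1$. If $\varphi_0,\varphi_1$ are the restrictions of $\varphi$ to the two values of $\sigma_N$, then

$$\mathcal E(\varphi)=\tfrac12\mathcal E(\varphi_0)+\tfrac12\mathcal E(\varphi_1)+\tfrac14\mathbf E(\varphi_0-\varphi_1)^2.$$

Replace $\varphi_0,\varphi_1$ by their pointwise maximum and minimum. This preserves the law of $\varphi$ and the last term. It does not increase the sum of the first two terms, because sorting the coordinates of two points of $\mathbb R^2$ does not increase their distance. So we may assume $\varphi_0\ge\varphi_1$.

Write the probabilities of the two supports as $2\alpha p$ and $2\beta p$, where $\alpha+\beta=1$ and $\beta\le1/2$. Let $u,v$ be the means of $\varphi_0,\varphi_1$ on their supports. If $\beta=0$, the terms containing $v$ below are omitted. We have $\mathbf E\varphi=p(\alpha u+\beta v)$. Cauchy–Schwarz on the support of $\varphi_0$ gives

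$$\tfrac14\mathbf E(\varphi_0-\varphi_1)^2\ge \frac{p(\alpha u-\beta v)^2}{2\alpha}.$$

Apply the induction hypothesis to $\varphi_0$ and $\varphi_1$. The difference between the two sides of (4), multiplied by $2/p$, is then at least

$$2\chi(p)\,\alpha\beta(u-v)^2-\alpha\log_2(2\alpha)\,u^2-\beta\log_2(2\beta)\,v^2+\frac{(\alpha u-\beta v)^2}{\alpha}.$$

This expression vanishes if $\beta=0$. Otherwise, since $2\chi(p)\ge-1$, it is at least

$$\alpha A\,u^2-2\beta^2uv+\frac\beta\alpha B\,v^2,$$

where

$$A=\log_2(1/\alpha)-\beta,\qquad B=\beta-\alpha^2-\alpha\log_2(2\beta).$$

It suffices to show that $A>0$ and $AB\ge\beta^3$. Put $s=1-2\beta\in[0,1)$ and $\mu=2/\ln2-2\in(0,1)$.

The function $-\log_2(1-\beta)/\beta$ is convex, since its power series has positive coefficients. At $\beta=1/2$ it has value 2 and derivative $2\mu$. It is therefore at least $2-\mu s$, and

$$A\ge\beta(1-\mu s)>0.$$

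Next, use $-\ln(1-s)\ge s$ and then $(1-s)^2\le1-\mu s$:

$$4B\ \ge\ 1-4s-s^2+(2+\mu)s(1+s)\ \ge\ (1-s)^2+\mu s\ \ge\ \frac{(1-s)^2}{1-\mu s}.$$

Thus $B\ge\beta^2/(1-\mu s)$, and $AB\ge\beta^3$. ■

### 2.2 The overshoot inequality

A *gauge* is a finite, nonnegative, convex, positively homogeneous function on $\mathbb R^N$. Examples are $\|\sum_j\xi_jv_j\|$ for vectors $v_j$ in any normed space, and the Minkowski function of any convex neighbourhood of the origin.

**Theorem 2.2** *Let $g$ be a gauge, let $s>0$, and suppose that $p=\Pr\{g(\sigma)>s\}$ lies in $(0,1/4)$. Then*

$$\mathbf E\big[g(\sigma)\,\big|\,g(\sigma)>s\big]\ \le\ \frac{\log_2(1/p)}{\log_2(1/p)-2}\;s.$$

*Equality is attained for $p=2^{-j}$, for every integer $j\ge3$.*

**Proof.** We use a truncated form of the inequality $\Delta g\le g$, which underlies the work of Kwapień, Latała and Oleszkiewicz on moment comparison [13].

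Let $\varphi=(g-s)_+$. At a point $\sigma$ with $\varphi(\sigma)>0$, take a subgradient $a$ of $g$. By homogeneity, $g(\sigma)=a^T\sigma$ and $g(\xi)\ge a^T\xi$ for all $\xi$. Hence

$$\varphi(\sigma^j)\ge a^T\sigma^j-s=\varphi(\sigma)-2a_j\sigma_j.$$

Summing over $j$ gives

$$\Delta\varphi\le\varphi+s\quad\text{on }\{\varphi>0\}. \tag{5}$$

Multiply by $\varphi$, take expectations and apply Lemma 2.1:

$$\chi(p)\,\frac{(\mathbf E\varphi)^2}p\le\mathcal E(\varphi)-\mathbf E\varphi^2\le s\,\mathbf E\varphi.$$

As $\chi(p)>0$, we obtain $\mathbf E\varphi/p\le s/\chi(p)$, which is the assertion. Equality holds for $g(\xi)=(\xi_1+\dots+\xi_j)_+$ and $s=j-2$. ■

No such bound exists at $p=1/4$, as is seen from $g(\xi)=(\xi_1+\xi_2)_+$ with $s\to0$.

### 2.3 Large dilations

**Theorem 2.3** *Let $g$ be a gauge with $\Pr\{g(\sigma)>1\}\le e^{-L}$, where $L>4$. Then for every $s\ge1$,*

$$\Pr\{g(\sigma)>s\}\le\exp\{-s^2(L-2\sqrt L)\}.$$

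The leading exponent $s^2L$ is best possible, by the central limit theorem applied to a halfspace.

**Proof.** Put $r=\sqrt L>2$ and $\varphi=(g-1)_+$. We may assume that $\varphi$ is not identically zero on the cube. For $y,z\ge0$, Cauchy–Schwarz applied to $\int_z^y w^{r/2-1}dw$ gives

$$(y-z)(y^{r-1}-z^{r-1})\ge\frac{4(r-1)}{r^2}\,(y^{r/2}-z^{r/2})^2.$$

Jensen's inequality on the support of $\varphi$ gives $\mathbf E[\varphi^r\ln(\varphi^r/\mathbf E\varphi^r)]\ge L\,\mathbf E\varphi^r$. Combining these facts with (5), (3) and the logarithmic Sobolev inequality, we get

$$\mathbf E\varphi^r+\mathbf E\varphi^{r-1}\ge\mathbf E[\varphi^{r-1}\Delta\varphi]\ge\frac{4(r-1)}{r^2}\,\mathcal E(\varphi^{r/2})\ge2(r-1)\,\mathbf E\varphi^r.$$

By Hölder's inequality, $\mathbf E\varphi^{r-1}\le\|\varphi\|_r^{r-1}e^{-L/r}$. Therefore

$$\|\varphi\|_r\le\beta e^{-L/r},\qquad \beta=\frac1{2r-3}.$$

Put $u=s/(1+\beta)=s\,(1-\frac1{2r-2})$. Then

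$$u^2\Big(1-\frac1r\Big)\ge s^2\Big(1-\frac1{r-1}\Big)\Big(1-\frac1r\Big)=s^2\Big(1-\frac2r\Big). \tag{6}$$

If $u\le1$, then (6) shows that the claimed bound exceeds $e^{-L}$, and there is nothing to prove.

Let $u>1$ and $w=1+(r-1)u^2$. Convexity gives $T_{1/u}\varphi(\sigma)\ge\varphi(\sigma/u)$, and the right side exceeds $\beta$ whenever $g(\sigma)>s$. By Markov's inequality and hypercontractivity,

$$\Pr\{g>s\}\le(\|\varphi\|_r/\beta)^w\le e^{-Lw/r}\le e^{-Lu^2(1-1/r)}.$$

Now apply (6). ■

**Corollary 2.4** *Let $g$ be a gauge with $\Pr\{g(\sigma)>1\}\le\kappa<1/4$, and let $D\ge1$. With $t,\theta$ given by (2),*

$$\mathbf E\,(g(\sigma)-t)_+\le\frac\kappa D\,(\theta-t).$$

**Proof.** Note that $t\ge1$ and $\theta-t=2t/(k-2)$. Let $\Psi(s)=\mathbf E(g-s)_+$. Theorem 2.2 gives

$$\Psi(s)\le\frac{2s}{k-2}\Pr\{g>s\}\qquad(s\ge1). \tag{7}$$

If $t$ is the second entry in (2), then $\Pr\{g>t\}\le\kappa/D$ by Theorem 2.3, and (7) finishes the proof.

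Suppose that $t=D^{2/k}$. The function $\Psi$ is piecewise linear, with derivative $-\Pr\{g>s\}$. So (7) says that $s^{k/2-1}\Psi(s)$ is nonincreasing on $[1,\infty)$. Consequently

$$\Psi(t)\le t^{1-k/2}\,\Psi(1)\le\frac tD\cdot\frac{2\kappa}{k-2}.\qquad■$$

## 3 Jointly reliable solutions to linear programs

### 3.1 The convex counterpart

Introduce a variable $\tau_G>0$ for each group $G$, write $z=(x,\tau)$, and put

$$h_G(z,\xi)=\Big(\max_{i\in G}\,[a_i(x)^T\xi-b_i(x)]+\tau_G\Big)_+.$$

This function is convex in $z$ and convex in $\xi$. Let $Y$ be the set of $x\in X$ for which some $\tau>0$ satisfies

$$\mathbf E\,h_G(z,\sigma)\le\frac{\kappa\tau_G}{q}\qquad\text{for all }G. \tag{JRC}$$

**Theorem 3.1** *For $\kappa<1/4$ and every system (U) with positive margins and spread $D$, the set $Y$ is convex and*

$$X_\theta\subseteq X^\pm_\theta\subseteq Y\subseteq X_1.$$

**Proof.** The set $Y$ is a projection of a convex set.

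The last inclusion is standard. Given an admissible $\xi$, draw conditionally independent signs with means $\xi_j$. These signs are uniform on the cube, so Jensen's inequality gives $\mathbf Eh_G(z,\xi)\le\mathbf Eh_G(z,\sigma)$. If a row of $G$ is violated, then $h_G>\tau_G$. Under (JRC), this has probability at most $\kappa/q$. Summing over the groups gives $Y\subseteq X_1$.

Now let $x\in X^\pm_\rho$ with $\rho\ge\theta$. The gauge

$$g(\xi)=\rho\max_i\frac{(a_i(x)^T\xi)_+}{b_i(x)}$$

satisfies $\Pr\{g(\sigma)>1\}\le\kappa$. Set

$$\beta_G=\min_{i\in G}b_i(x),\qquad\tau_G=\beta_G(1-t/\rho)>0. \tag{8}$$

For $i\in G$,

$$a_i(x)^T\xi-b_i(x)\le\frac{b_i(x)}\rho\big[(g(\xi)-t)-(\rho-t)\big]\le\frac{R\beta_G}\rho\,(g(\xi)-t)_+-\tau_G.$$

Hence $h_G\le R\tau_G\,(g-t)_+/(\rho-t)$. By Corollary 2.4 and $D=qR$,

$$\mathbf E\,h_G(z,\sigma)\le\frac{\kappa\tau_G}q\cdot\frac{\theta-t}{\rho-t}\le\frac{\kappa\tau_G}q\cdot\frac\theta\rho,\qquad \Pr\{h_G(z,\sigma)>0\}\le\kappa. \tag{9}$$

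Taking $\rho=\theta$ proves that $X_\theta^\pm\subseteq Y$. ■

Applied to each row separately, the theorem gives the factor $k/(k-2)$ for the row-by-row requirement (ii′) of [1], with no condition on the spread.

The same factor holds for a constraint $A(x)\xi\in K$, where $A$ is affine and $K$ is any closed convex neighbourhood of the origin. In the proof, replace the maximum of the rows by the Minkowski function of $K$ at $A(x)\xi$, minus 1.

### 3.2 Solving the counterpart

The expectation in (JRC) has $2^N$ terms, and direct sampling would need about $1/\kappa$ draws to see a violation. Instead, we sample from the violations of the current trial point. A cut obtained in this way need not be valid for all of (JRC). It is enough that it retains one particular point.

**Theorem 3.2** *There is a randomized algorithm with the following property. Its input consists of rational data $X$, $c$, (U), the groups, $R$ with $qR\le m$, $\kappa<1/4$, and $\eta,\omega,\zeta\in(0,1)$. With probability at least $1-\zeta$:*

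*(i) any point it returns belongs to $X_1$;*

*(ii) if $X^\pm_{(1+\eta)\theta}$ is nonempty, it returns a point of cost at most $\min\{c^Tx:x\in X^\pm_{(1+\eta)\theta}\}+\omega$.*

*The expected running time is polynomial in the binary length of the input and in $1/\eta$.*

We use two published results.

- *Dyer* [8]. Let $A$ be a nonempty set of sign vectors defined by one rational linear inequality. In polynomial time one can construct $\widehat A\supseteq A$ with $|\widehat A|\le(N+1)|A|$, compute $|\widehat A|$, and test membership in $\widehat A$. One can sample uniformly from $\widehat A$ in expected polynomial time. (The result is stated for 0–1 knapsack sets, to which $A$ reduces by changing signs and clearing denominators.)
- *Grötschel, Lovász and Schrijver* [9, Theorem 6.4.1]. Given a strong separation oracle for a polyhedron and a bound on the encoding length of each of its inequalities, the ellipsoid method finds a point of the polyhedron, or declares it empty, in oracle-polynomial time.

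The sampling from a union of sets follows Karp, Luby and Madras [10].

**Proof.** *Step 1: a target and a bounding polytope.* Let $\rho=(1+\eta)\theta$. The set $X_\rho^\pm$ is a finite union of polytopes. If it is nonempty, fix a cheapest point $x^*$ in it, and extend $x^*$ to $z^*$ by (8). By (9),

$$\mathbf Eh_G(z^*,\sigma)\le(1-\eta/2)\,\kappa\tau^*_G/q,\qquad\Pr\{h_G(z^*,\sigma)>0\}\le\kappa. \tag{10}$$

The point $z^*$ is used only in the analysis. If it does not exist, ignore the statements about it.

Let $P$ be the polytope

$$x\in X,\qquad\|a_i(x)\|_\infty\le b_i(x),\qquad\frac{\eta}{2R}\,b_i(x)\le\tau_G\le b_i(x)\quad(\text{all }G\text{ and }i\in G).$$

Every vector $a$ satisfies $\Pr\{a^T\sigma\ge\|a\|_\infty\}\ge1/4>\kappa$, so $\|a_i(x^*)\|_\infty\le b_i(x^*)$. Also $\eta/2\le1-t/\rho\le1$. Thus $z^*\in P$. On $P$ we have $\tau>0$ and

$$0\le h_G(z,\sigma)\le\Lambda\tau_G,\qquad\Lambda=2RN/\eta. \tag{11}$$

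*Step 2: the oracle.* Let $W,M$ be integers to be chosen, and put $U=m(N+1)$. At a query $z\in P$ we examine the groups in turn. We accept $z$ if all of them pass, and otherwise return the first cut found.

For $i\in G$, let

$$A_i=\{\sigma:a_i(x)^T\sigma-b_i(x)+\tau_G>0\},\qquad A=\bigcup_{i\in G}A_i.$$

If $A$ is empty, the group passes. Otherwise construct $\widehat A_i$ for the nonempty $A_i$, and put

$$Z=2^{-N}\sum_i|\widehat A_i|,\qquad\nu(\sigma)=\#\{i:\sigma\in\widehat A_i\}.$$

A *draw* chooses $i$ with probability proportional to $|\widehat A_i|$, and then a uniform point of $\widehat A_i$. Its density with respect to the uniform law on the cube is $\nu/Z$. It falls in $A$ with probability at least $1/(N+1)$.

*Case 1: $Z\ge W\kappa$.* Draw until a point $\sigma\in A$ appears. Choose $i$ with $\sigma\in A_i$, and return the cut

$$a_i(x')^T\sigma-b_i(x')+\tau'_G\le0$$

in the variable $z'=(x',\tau')$. The query violates this cut. The density of $\sigma$ is at most $U/Z$. So, by (10), the cut excludes $z^*$ with probability at most $U\kappa/Z\le U/W$.

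*Case 2: $Z<W\kappa$.* Make $M$ independent draws $\sigma_{(1)},\dots,\sigma_{(M)}$, and put

$$H(z')=\frac1M\sum_{l:\ \sigma_{(l)}\in A}\frac{Z}{\nu(\sigma_{(l)})}\,h_G(z',\sigma_{(l)}).$$

The mean of $H(z')$ is $\mathbf E[\mathbf 1_Ah_G(z',\sigma)]$. At $z'=z$ this equals $\mathbf Eh_G(z,\sigma)$, and at $z'=z^*$ it is at most $\mathbf Eh_G(z^*,\sigma)$.

Call the sample *accurate* if, at both points, $H(z')$ is within $\eta\kappa\tau'_G/(4q)$ of its mean. By (11), the terms being averaged lie in $[0,W\Lambda\kappa\tau'_G]$. Hoeffding's inequality bounds the probability of an inaccurate sample by

$$4\exp\{-M\eta^2/(8q^2W^2\Lambda^2)\}. \tag{12}$$

The group passes if $H(z)\le(1-\eta/4)\kappa\tau_G/q$. For an accurate sample, this implies the inequality for $G$ in (JRC).

If the group does not pass, replace each $h_G(\cdot,\sigma_{(l)})$ in $H$ by an affine piece that is active at $z$. This gives an affine function $\ell\le H$ with $\ell(z)=H(z)$. Return the cut

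$$\ell(z')\le(1-\eta/4)\,\kappa\tau_G'/q.$$

The query violates it. By (10), $z^*$ satisfies it if the sample is accurate.

In both cases the encoding length of the cut is polynomial in the input length and $\log M$, independently of the query. Indeed, $2^NZ$ is an integer at most $m2^N$, and $1\le\nu\le m$ on $A$.

*Step 3: optimization.* To test a level $v$, run the ellipsoid method. At each query, first check the inequalities of $P$ and $c^Tx\le v$, and then call the oracle. Stop at the first accepted point, or when the method ends or reaches its time bound.

Suppose that $v\ge c^Tx^*$ and that no cut excludes $z^*$. Then some point is accepted. Otherwise the answers received would be consistent both with the empty polyhedron and with the nonempty polyhedron defined by the cuts, and the method could not be correct for both. Hence, if no cut of the oracle excludes $z^*$, bisection on $v$ yields an accepted point of cost at most $c^Tx^*+\omega$.

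Let $J$ bound the number of oracle calls in one bisection, and take $W=8qJU$. The probability that some Case 1 cut of this bisection excludes $z^*$ is at most $1/8$. Perform $\lceil\log_2(2/\zeta)\rceil$ independent bisections, and return the cheapest accepted point, if there is one. With probability at least $1-\zeta/2$, some bisection has no such cut.

Finally, use (12) to choose $M$ so that all samples in all bisections are accurate with probability at least $1-\zeta/2$. Since $R\le m$, and $J$ is polynomial in the input length and $\log M$, a polynomial value of $M$ suffices. When all samples are accurate, every accepted $x$ lies in $Y\subseteq X_1$. This proves (i) and (ii). ■

### 3.3 Can the loss be reduced?

**Equal margins.** Write $X^{(1)}_\rho=X_\rho$ and $X^{(2)}_\rho=X_\rho^\pm$.

**Theorem 3.3** *Let $d\in\{1,2\}$, and consider systems with all $b_i\equiv1$.*

*(i) As $\kappa\to0$, there are systems and levels $\rho=1+(d-o(1))/k$ such that no convex set lies between $X^{(d)}_\rho$ and $X^\pm_1$.*

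*(ii) Let $0<c_0<d$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm finds a point of $X_1^\pm$ with probability at least $2/3$ whenever $X^{(d)}_{1+c_0/k}\ne\emptyset$, in time polynomial in the input length and $1/\kappa$. Here $\kappa$ is part of the input.*

**Proof.** Take $N\ge3$, distinct sign vectors $s_1,\dots,s_m\in\{-1,1\}^N$, a polytope $X\subseteq[0,1]^m$ and $\lambda\in(0,1)$. Put

$$\rho=1+\frac{d\lambda}{N-d},\qquad j=\lfloor\kappa2^N\rfloor,$$

and consider the rows

$$\frac1{\rho N}\Big(1+\frac{d\,x_i}{N-d}\Big)s_i^T\xi\le1,\qquad i=1,\dots,m.$$

They have two properties.

(a) *A 0–1 point of $X$ with at most $j$ ones belongs to $X^{(d)}_\rho$.* At level $\rho$, a row with $x_i=0$ is never violated. A row with $x_i=1$ is violated only if $s_i^T\xi>N-d$. For $d=2$ and sign errors, this means $\xi=s_i$. For $d=1$, it forces every coordinate of $\xi$ to be nonzero with the sign prescribed by $s_i$. In both cases the probability is at most $2^{-N}$.

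(b) *A point of $X_1^\pm$ has at most $j$ coordinates greater than $\lambda$.* Indeed, if $x_i>\lambda$, then $\sigma=s_i$ violates row $i$ at level 1.

For (i), take $N=\lceil k+\log_2k\rceil$, so that $j\ge k-1$. Let $m=j+1$, $X=[0,1]^m$ and $\lambda=1-1/j$. Then $\rho=1+(d-o(1))/k$. The 0–1 points with exactly $j$ ones belong to $X^{(d)}_\rho$. All $j+1$ coordinates of their average equal $j/(j+1)>\lambda$, so the average is not in $X_1^\pm$.

For (ii), we combine clique inequalities with Ramsey's theorem, a device of Chekuri and Khanna [4]. Fix integers $r\ge3$ and $C\ge2$ such that $\lambda=1-2/r$ satisfies $d\lambda(1-1/C)\ge c_0$. Given a graph on a large number $m$ of vertices, let

$$X=\Big\{x\in[0,1]^m:\ \sum_{i\in Q}(1-x_i)\le1\ \text{ for every clique }Q\text{ of size }r\Big\}.$$

For a trial size $y\in\{1,\dots,m\}$, take $N=\lceil C\log_2m\rceil$ and $\kappa=(m-y+\frac12)2^{-N}$. Then $j=m-y$, and $1/\kappa$ is polynomial in $m$. Also $k\ge(1-1/C)N$, whence $1+c_0/k\le\rho$.

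If the graph has an independent set of size $y$, the indicator of its complement lies in $X^{(d)}_\rho$ by (a). The supposed algorithm then finds $x\in X_1^\pm$. By (b), at least $y$ vertices satisfy $1-x_i\ge2/r$. By the definition of $X$, these vertices contain no clique of size $r$.

The constructive Erdős–Szekeres argument now finds among them an independent set of size $\lfloor y^{1/(r-1)}\rfloor$. Trying every $y$, we approximate the maximum independent set within $2m^{1-1/(r-1)}$. Approximation within $m^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$ [21]. ■

**Unequal margins.** The spread cannot be removed from our bounds.

**Theorem 3.4** *(i) Let $\gamma>0$ and $1\le\rho<\sqrt{1+\gamma}$. For all sufficiently small $\kappa$, there is a system with $D\le\kappa^{-\gamma}$ for which no convex set lies between $X_\rho$ and $X_1^\pm$.*

*(ii) Let $\kappa=1/8$, let $\rho$ be any constant, and let the spread be unrestricted. Unless $\mathrm{FPT}=\mathrm W[1]$, no deterministic polynomial algorithm finds a point of $X^\pm_1$ whenever $X_\rho\ne\emptyset$.*

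**Proof.** Give each row its own block of $n_0$ errors, and let $S_i$ be their sum divided by $\sqrt{n_0}$. For $X\subseteq[0,1]^m$ and $\Omega,\delta>0$, consider

$$\frac{x_iS_i}{\rho\Omega}\le x_i+\delta,\qquad i=1,\dots,m.$$

Every admissible law satisfies $\Pr\{S_i>\Omega\}\le e^{-\Omega^2/2}$ [1, inequality (1)]. Hence a 0–1 point of $X$ with $y$ ones lies in $X_\rho$ if $ye^{-\Omega^2/2}\le\kappa$.

(i) Let $X$ be the standard simplex, $m=\lfloor\kappa^{-\gamma}\rfloor$ and $\Omega=\sqrt{2L}$. All vertices belong to $X_\rho$. At the barycentre, with sign errors at level 1, row $i$ fails when $S_i>\rho\Omega(1+m\delta)$.

As $n_0\to\infty$ and $\delta\to0$, the probability of this event tends to the standard normal tail $p$ at $\rho\Omega$. Here $p=\kappa^{\rho^2+o(1)}$ as $\kappa\to0$. The joint risk therefore tends to $1-(1-p)^m\ge\frac12\min\{1,mp\}$. This exceeds $\kappa$ for small $\kappa$, because $\rho^2-\gamma<1$.

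(ii) We may assume that $\rho$ is a positive integer. Take a graph on $m$ vertices with a dominating set of size $y$. Let $X$ consist of the $x\in[0,1]^m$ whose sum over each closed neighbourhood is at least 1. Put

$$\Omega=\lceil\sqrt{2\ln(8y)}\rceil,\qquad n_0=(3\rho\Omega)^2,\qquad\delta=1/m.$$

Then $X_\rho\neq\emptyset$.

For $x\in X_1^\pm$, the vertices with $x_i\ge1/m$ form a dominating set. Each of their rows fails when all signs in its block are $+1$. These events are independent and have probability $2^{-n_0}$. So there are fewer than $2^{n_0}$ such vertices, since otherwise the risk would be at least $1-1/e$.

We would thus find, in polynomial time, a dominating set whose size is bounded by a computable function of $y$. By [11], this implies $\mathrm{FPT}=\mathrm W[1]$. ■

**Conclusions.** For independent symmetric bounded errors and $\kappa<1/4$:

1. The price of replacing joint reliability by a convex requirement is bounded in terms of the risk and the spread alone. It does not otherwise depend on the size of the program or on how its rows share their errors.

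2. With equal margins and sign errors, the best factor attainable in randomized polynomial time is $1+(2+o(1))/\log_2(1/\kappa)$, in the sense of Theorems 3.2 and 3.3, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

3. With equal margins and an unknown law, we have found the order of the loss, but have only placed its constant between 1 and 2. The algorithm uses the ellipsoid method, and we make no claim about its practical speed.
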